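# Error Exponents of Best Arm Identification in Restless Markov Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the probability of misidentifying the best arm of a restless Markov bandit can decay with the number of arm selections. The transition probability matrices (TPMs) have positive entries and belong to an arbitrary known class. In particular, they may be known up to a permutation or be entirely unknown, and the states may be hidden. We determine exactly which instance-dependent error exponents are attainable by a policy that is not told its budget. The answer is geometric. A risk-sensitive scheduling problem assigns a rate to each mixture of instances. For each arm, we enlarge the set of instances in which that arm is not the best, by alternately taking convex hulls and absorbing connected sets of low-rate mixtures. The exponents are attainable if and only if no low-rate mixture is absorbed for every arm. This characterisation appears to be new even for independent observations. For finite classes we also determine the optimal exponent when the budget is known. Knowing the budget at most doubles the exponent, and it can strictly increase it already with three arms.

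## I. Introduction

Consider $K\ge 2$ independent Markov processes on a finite state space, of which a decision entity can observe one at each time. All of them keep evolving, observed or not (*restless* arms). The best arm is the one whose stationary distribution gives the largest mean to a known function. After $n$ observations, the decision entity recommends an arm. Our interest is in the exponential rate at which its error probability can decay with $n$.

Karthik, Reddy, and Tan [1] studied this model with the error probability fixed and the number of observations random. In that formulation, a policy that meets misleading data can keep sampling, and only Kullback–Leibler rates under the true instance matter. With a fixed number of observations, the misleading data determine the error probability. The optimal exponent therefore depends on how the policy behaves on data that fit no instance well.

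### A. Mixtures of Instances

Such data are described by geometric mixtures $\prod_\theta p_\theta^{\beta_\theta}$ of the likelihoods of several instances. Let $\Lambda(\beta)$ be the fastest rate at which arm selections can shrink the total mass of this mixture. For two instances, the optimal exponent turns out to be $\max_\beta\Lambda(\beta)$. With more instances, the selections that are good for one $\beta$ may be bad for another, and pairwise comparisons no longer give the answer.

### B. Convexity and Connectedness

We call a mixture *deficient* if its rate is below the desired exponent. Fix a policy and an arm $a$. Consider the mixtures for which the mass of the event "$a$ is recommended" decays at least at the desired exponent. By Hölder's inequality, they form a convex set.

Our key observation is that this set also contains every connected set of deficient mixtures that it meets. The reason is that a change of recommendation is unlikely under *every* instance. We then show that convexity and connectedness are the only obstructions.

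### C. Prior Works on Restless Arms and Error Exponents

The paper [1] assumes that the TPMs are known up to a permutation, and lists unknown TPMs and hidden states as open directions. The follow-up [2] treats a one-parameter family of unknown TPMs under a cap on the arm delays. These works, and the related works [3]–[5], concern fixed confidence. We know of no earlier optimal fixed-budget exponent for restless Markov arms.

For independent and identically distributed (i.i.d.) observations, [6], [7] give the order of the fixed-budget exponent. In general no policy is optimal on all instances at once [8], [9], so we study the whole set of attainable exponents. For two simple hypotheses, one repeated action is optimal [10], [11]. For more hypotheses, the bounds in [11] do not match in general. Castañón [12] solves a symmetric search problem.

When the budget is known, Komiyama, Tsuchiya, and Honda [13] express the i.i.d. exponent as a limit of multi-stage games. Vijayan [14] expresses it through a differential game and a partial differential equation. That work also proposes a policy based on Blackwell approachability, without proving it optimal. For policies that do not know the budget, [15] gives guarantees within a constant factor.

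Several of our tools are classical. Geometric mixtures of several likelihoods appear in feedback coding [16], and $\Lambda$ is a risk-sensitive value in the sense of [17]. Our policy uses Blackwell's projection rule [18]. Spinat [19] showed that a closed set is approachable exactly when some closed subset satisfies Blackwell's condition. For the present problem, we construct that subset. The treatment of a known budget uses extremal aiming [20] and is related to weak approachability [21].

### D. Contributions

- We give a necessary and sufficient condition for a profile of error exponents to be attainable without knowledge of the budget (Theorem 1). It holds for every class of positive TPMs, with observed or hidden states, and with no cap on the delays.
- When the TPMs are known up to a permutation, we express the optimal exponent as a threshold on the polytope of doubly stochastic matrices (Corollary 1). Capping the delays at $R$ loses only $O(1/R)$.
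- We evaluate the exponent for two restless arms, and for any number of i.i.d. arms of which all but the best are identical (Corollary 2).
- We determine the exponent for a known budget and a finite class (Theorem 2). This is the restless counterpart of [13], [14]. It is at most twice the exponent without that knowledge, and can be strictly larger (Propositions 5 and 6).

### E. Paper Organisation

Section II sets up the problem. Section III introduces the rate $\Lambda$, and Section IV the hulls. Section V contains the converse, and Sections VI and VII the policy and its performance. Section VIII states the main result. Section IX treats a known budget, and Section X concludes. The proofs are in the appendices.

## II. Notations and Preliminaries

Let $\mathcal A=\{1,\dots,K\}$ be the set of arms, $\mathcal S$ a finite state space, and $f:\mathcal S\to\mathbb R$ a known function. An *instance* is a tuple $\theta=(P_\theta^1,\dots,P_\theta^K)$ of TPMs with positive entries. Under $\theta$, the arms $\{X_t^a:t\ge0\}$ are independent Markov processes with these TPMs. Each starts from a known distribution $\phi$ of full support.

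Selecting arm $a$ at time $t$ yields an observation drawn from $W(\cdot\mid X_t^a)$. Here $W$ is a known memoryless channel into a finite alphabet, every letter of which is possible from some state. The identity channel gives the observation model of [1].

The decision entity knows that the instance lies in a set $\Theta$, which is arbitrary. We assume that each $\theta\in\Theta$ has a unique arm $a^\star(\theta)$ with the largest stationary mean of $f$, and write $\Theta_a=\{\theta:a^\star(\theta)=a\}$. In the *permutation model* of [1], $\Theta$ consists of the assignments of given TPMs $P_1,\dots,P_K$ to the arms, where $P_1$ has the largest mean.

Let $\mathcal P$ be the set of finitely supported probability distributions on $\Theta$, which we call *mixtures*. The point mass at $\theta$ is $\delta_\theta$. We write $\langle\beta,x\rangle=\sum_\theta\beta_\theta x_\theta$, and $\|\cdot\|$ for the Euclidean norm.

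### A. Policy and Problem Definition

A policy $\pi$ selects one arm at each time $t\ge0$, and issues a recommendation $\hat a_n$ after $n$ observations, for every $n\ge1$. Both choices may be randomised and may depend on the past. Let
$$\varepsilon_n^\pi(\theta)=\mathbb P_\theta^\pi\big(\hat a_n\ne a^\star(\theta)\big).$$
A *profile* is a function $E:\Theta\to[0,\infty)$. It is *achievable* if some policy satisfies
$$\liminf_{n\to\infty}-\frac1n\log\varepsilon_n^\pi(\theta)\ge E(\theta)\qquad\text{for all }\theta\in\Theta.\tag{1}$$
It is *achievable with known budget* if (1) holds with a policy $\pi_n$ that may depend on $n$. The suprema of the constant profiles achievable in these two senses are denoted $E^\star$ and $E^\star_{\rm fix}$.

## III. Delays, Last Observed States, and a Risk-Sensitive Decision Problem

A *history* $h$ is a finite sequence of arms and observations. Let $p_\theta(h)$ be the probability of these observations when these arms are selected. For a continuation $h'$ of $h$, let $p_\theta(h'\mid h)=p_\theta(hh')/p_\theta(h)$.

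For a rule $\rho$ that makes $m$ adaptive selections, let $\rho(h')$ be the product of its selection probabilities along $h'$. Define
$$Z_m^\rho(\beta\mid h)=\sum_{|h'|=m}\rho(h')\prod_\theta p_\theta(h'\mid h)^{\beta_\theta},\qquad z_m(\beta)=\min_\rho Z_m^\rho(\beta\mid\emptyset).$$
These sums are at most $1$ by Hölder's inequality. They are linear in $\rho$, so a deterministic rule $\rho_{\beta,m}$ attains the minimum.

**Lemma 1.** *The limit*
$$\Lambda(\beta)=\lim_{m\to\infty}-\frac1m\log z_m(\beta)$$
*exists for every $\beta\in\mathcal P$. For every finite $\Theta'\subseteq\Theta$ there is $\kappa\ge1$ such that the following hold for all $\theta\in\Theta'$, all mixtures on $\Theta'$, and all $h,h',m,\rho$:*
$$p_\theta(h'\mid h)\ge e^{-\kappa|h'|},\qquad|\Lambda(\beta)-\Lambda(\beta')|\le\kappa\|\beta-\beta'\|_1,\tag{2}$$
$$Z_m^\rho(\beta\mid h)\ge e^{-m\Lambda(\beta)-2\kappa},\qquad Z_m^{\rho_{\beta,m}}(\beta\mid h)\le e^{-m\Lambda(\beta)+2\kappa}.\tag{3}$$

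*Proof:* See Appendix A. ∎

In the permutation model, $p_\theta(h)$ factorises over the arms. Hence $\Lambda(\beta)$ depends only on the doubly stochastic matrix $B$ with entries $B_{ak}=\beta(\text{arm }a\text{ is assigned }P_k)$.

With observed states, $\Lambda$ can be computed on the Markov decision process of [1]. Its state $s=(\underline d,\underline i)$ lists, for each arm, the time since its last selection and its last observed state. Let $s^{a,j}$ be the next state when arm $a$ is selected and shows $j$. Put $V_0=1$ and
$$V_{m+1}(s)=\min_{a\in\mathcal A}\sum_{j\in\mathcal S}\ \prod_{k=1}^K\big(P_k^{d_a}(j\mid i_a)\big)^{B_{ak}}\,V_m(s^{a,j}),\tag{4}$$
where $P_k^{d}$ is the $d$th power of $P_k$. By (3), $-\frac1m\log V_m(s)$ is within $2\kappa/m$ of $\Lambda(B)$.

## IV. Deficient Mixtures and Saturated Hulls

Given a profile $E$, the set of *deficient* mixtures is
$$L=\{\beta\in\mathcal P:\Lambda(\beta)<\langle\beta,E\rangle\}.$$
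Call $N\subseteq\mathcal P$ *saturated* if it has the following three properties.

1. It is convex.
2. Its intersection with the simplex over any finite subset of $\Theta$ is closed.
3. It contains every line segment that lies in $L$ and meets $N$.

Intersections of saturated sets are saturated. The *hull* $N_a$ of arm $a$ is the smallest saturated set containing $\{\delta_\theta:\theta\notin\Theta_a\}$. The condition that governs achievability is
$$L\cap N_1\cap\dots\cap N_K=\emptyset.\tag{H}$$

For finite $\Theta$, the set $L$ is relatively open. Property 3 then says that $N$ contains every connected component of $L$ that it meets. If $L$ has finitely many components, $N_a$ is found in finitely many rounds. Start from the face on which $a$ is never best, absorb a component that the current set meets, take the closed convex hull, and repeat.

**Remark 1.** To verify (H), it suffices to find saturated sets $N'_a\supseteq\{\delta_\theta:\theta\notin\Theta_a\}$ with no common deficient point. A closed half-space of $\mathcal P$ is saturated whenever its bounding hyperplane misses $L$.

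## V. Converse

Fix a policy $\pi$. A *record* $\omega$ of length $n$ is a history of length $n$ together with $\hat a_1,\dots,\hat a_n$. For an event $D$ determined by this record, let
$$Z_n^\beta(D)=\sum_{\omega\in D}\prod_\theta\mathbb P_\theta^\pi(\omega)^{\beta_\theta},\qquad G_a(\beta)=\liminf_{n\to\infty}-\frac1n\log Z_n^\beta(\hat a_n=a).$$
The next lemma shows that $G_a(\beta)$ must avoid an entire interval.

**Lemma 2.** *Suppose that $\pi$ satisfies (1). For every $a\in\mathcal A$ and $\beta\in L$, either $G_a(\beta)\ge\langle\beta,E\rangle$ or $G_a(\beta)\le\Lambda(\beta)$.*

**Proposition 1.** *Every achievable profile satisfies* (H).

*Proof:* The function $G_a$ is concave and continuous, so Lemma 2 makes the set $\{\beta:G_a(\beta)\ge\langle\beta,E\rangle\}$ saturated. The details, and the proof of Lemma 2, are in Appendix B. ∎

## VI. Achievability

In this section, $\Theta$ is finite and $E$ satisfies (H).

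### A. Log-Likelihood Ratios Against a Geometric Mixture

Suppose that a deterministic rule $\rho$ is run for $m$ steps after the history $h$. Given $\beta$, define the following on the continuations $h'$ that $\rho$ can produce:
$$q(h'\mid h)=\frac{\prod_\theta p_\theta(h'\mid h)^{\beta_\theta}}{Z_m^\rho(\beta\mid h)},\qquad v_\theta=\log\frac{q(h'\mid h)}{p_\theta(h'\mid h)}.\tag{5}$$
Then $q(\cdot\mid h)$ is a probability distribution. By (2), both $q(h'\mid h)$ and $p_\theta(h'\mid h)$ lie in $[e^{-\kappa m},1]$. Thus, for *every* continuation,
$$\langle\beta,v\rangle=-\log Z_m^\rho(\beta\mid h),\qquad|v_\theta|\le\kappa m.\tag{6}$$
The component of $v$ in the direction $\beta$ does not depend on the observations in $h'$. This lets us steer the log-likelihood ratios along every sample path.

### B. A Union of Convex Cones

Define
$$O_a=\{x\in\mathbb R^\Theta:\langle\beta,x\rangle\ge0\text{ for all }\beta\in N_a\},\qquad O=\bigcup_{a\in\mathcal A}O_a.$$
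The set $O$ is generally not convex, but its normals are never deficient.

**Lemma 3.** *Let $x\notin O$, and let $\bar x$ be a nearest point of $O$. Then $(\bar x-x)/\|\bar x-x\|_1$ is a mixture outside $L$.*

*Proof:* See Appendix C. ∎

### C. A Policy for Finding the Best Arm

---

**Policy Hull-BAI.** Set $x=0$. In block $k=1,2,\dots$, of length $\ell_k=\lceil\sqrt k\rceil$, do the following.

1. Find a point $\bar x\in O$ nearest to $x$, and an arm $a$ with $\bar x\in O_a$. Recommend $a$ throughout the block.
2. Set $\beta=(\bar x-x)/\|\bar x-x\|_1$. If $\bar x=x$, take any $\beta$.
3. Select the arms according to $\rho_{\beta,\ell_k}$.
4. Compute $v$ from (5), and replace $x$ by $x+v-\ell_kE$.

Resolve all ties deterministically.

---

## VII. Results on the Performance of Policy Hull-BAI

**Proposition 2.** *If $\Theta$ is finite and* (H) *holds, then Hull-BAI satisfies*
$$\varepsilon_n(\theta)\le\exp\big(-nE(\theta)+O(n^{2/3})\big)\qquad\text{for all }\theta\in\Theta.$$

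The cap on the delays used in [1], [2] costs little here.

**Proposition 3.** *Under the same assumptions, for every integer $R>K$ there is a policy whose delays never exceed $R$ and whose exponent at each $\theta$ is at least $(1-K/R)E(\theta)-2\kappa/R$.*

To handle unknown TPMs, we let the policy track more and more instances as time passes.

**Proposition 4.** *For arbitrary $\Theta$, every profile that satisfies* (H) *is achievable.*

*Proofs:* See Appendix D. ∎

## VIII. The Main Result

**Theorem 1.** *Consider $K\ge2$ restless arms with observed or hidden states, and any class $\Theta$ of instances as in Section II. A profile $E$ is achievable if and only if*
$$\{\beta:\Lambda(\beta)<\langle\beta,E\rangle\}\cap N_1\cap\dots\cap N_K=\emptyset.$$

*Proof:* Combine Propositions 1 and 4. ∎

In the permutation model, the dimension of the problem drops from $K!-1$ to $(K-1)^2$.

**Corollary 1.** *In the permutation model, let $L(c)$ be the set of doubly stochastic matrices $B$ with $\Lambda(B)<c$. Let $N_a(c)$ be the smallest closed convex set of doubly stochastic matrices that contains the face $\{B_{a1}=0\}$ and every component of $L(c)$ that it meets. Then*
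$$E^\star=\sup\Big\{c\ge0:\ L(c)\cap\bigcap_{a=1}^KN_a(c)=\emptyset\Big\}.$$

**Corollary 2.** *Consider the permutation model.*

*(a) If $K=2$, then $E^\star=\max_\beta\Lambda(\beta)$.*

*(b) Suppose that the states are observed, every row of $P_1$ equals $\mu_1$, and every row of $P_2,\dots,P_K$ equals $\mu_2$. Let $\psi(s)=-\log\sum_i\mu_1(i)^s\mu_2(i)^{1-s}$. Then*
$$E^\star=\max\Big\{\max_{0\le s\le1/K}\psi(s),\ \ \max_{0\le s\le1}\min\Big\{\psi(s),\,\psi\Big(\frac s{K-1}\Big)\Big\}\Big\}.\tag{7}$$

*Proofs:* See Appendix E. The converse in (7) uses an absorption, a convex hull, and a second absorption. ∎

## IX. On the Value of Knowing the Budget

Let $\Theta$ be finite, with at least two of the sets $\Theta_a$ nonempty. Extend $\Lambda$ to $\mathbb R^\Theta$ by composing it with the projection onto the simplex, and consider
$$\partial_tu=\Lambda(\nabla_xu),\qquad u(x,0)=g(x):=\max_{a\in\mathcal A}\ \min_{\theta\notin\Theta_a}x_\theta.\tag{8}$$
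A function is a viscosity *subsolution* if $\partial_t\varphi\le\Lambda(\nabla_x\varphi)$ wherever a smooth $\varphi$ touches it from above at $t>0$. For a *supersolution*, $\varphi$ touches from below and the inequality is reversed.

We use two standard facts [22], [23], which hold because $\Lambda$ is bounded and Lipschitz and $g$ is Lipschitz. First, (8) has a unique Lipschitz viscosity solution $u$. Second, a Lipschitz subsolution that is below a Lipschitz supersolution at $t=0$ stays below it.

**Theorem 2.** *For every profile $E$,*
$$\inf_\pi\ \max_\theta\ e^{nE(\theta)}\varepsilon_n^\pi(\theta)=\exp\big(-n\,u(-E,1)+O(n^{2/3})\big).$$
*Hence $E$ is achievable with known budget if and only if $u(-E,1)\ge0$, and $E^\star_{\rm fix}=u(0,1)$.*

*Proof:* Both bounds use (6) to steer towards a level set of $u$. See Appendix F. ∎

The function $g+t\max\Lambda$ is a supersolution, so $E^\star_{\rm fix}\le\max\Lambda$. By Corollary 2(a), knowing the budget does not help in the permutation model with two arms. In general, it helps by a factor of at most two.

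**Proposition 5.** *Let $\Theta$ be arbitrary. If $E$ is achievable with known budget, then*
$$\Lambda(\beta)\ge\min_{a\in\mathcal A}\sum_{\theta\notin\Theta_a}\beta_\theta E(\theta)\qquad\text{for all }\beta\in\mathcal P.\tag{9}$$
*If (9) holds, then $E/2$ is achievable. In particular, $E^\star\le E^\star_{\rm fix}\le2E^\star$.*

**Proposition 6.** *In Corollary 2(b), take $K=3$, $\mathcal S=\{1,2,3\}$, $f(i)=i$, and*
$$\mu_1=\tfrac1{1023}(15,496,512),\qquad\mu_2=\tfrac1{1023}(960,62,1).$$
*Then $E^\star=\log(11/4)<E^\star_{\rm fix}$.*

*Proofs:* See Appendices G and H. ∎

## X. Concluding Remarks and Discussion

1. The dynamics of the arms affect the attainable exponents only through $\Lambda$. Without knowledge of the budget, only the sign of $\Lambda(\beta)-\langle\beta,E\rangle$ matters.

2. For finite $\Theta$, the proofs of Theorems 1 and 2 use nothing about the arms beyond Lemma 1, and nothing about the map $a^\star$. They therefore also apply to odd arm identification, and to the controlled sensing problem of [11] with positive probabilities on a finite alphabet.

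3. We assumed positive TPMs, whereas [1] allows ergodic TPMs with a common pattern of zeros. We have not proved (3) in that generality.

4. The recursion (4) has exponentially many states in $K$, and we make no claim of computational efficiency.

5. We do not know a description of $E^\star_{\rm fix}$ as explicit as (H). The supremum of $E^\star_{\rm fix}/E^\star$ over all models lies in $(1,2]$, and its value remains open.

## Appendix A: Proof of Lemma 1

Given $h$, consider the law of the vector of arm states at the next time instant. It is $\phi^{\otimes K}$ if $h$ is empty, and a mixture of rows of $\bigotimes_aP_\theta^a$ otherwise. So all its entries lie in $[\epsilon,1]$, for some $\epsilon>0$ that depends only on $\Theta'$ and $\phi$.

The next observation is therefore $y$ with probability at least $\epsilon\max_iW(y\mid i)$. This gives the first part of (2) for large $\kappa$. Moreover, $p_\theta(h'\mid h)$ is the average under this law of a nonnegative function that does not depend on $h$. Taking $\kappa\ge\log(1/\epsilon)$, we get
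$$e^{-\kappa}\le\frac{Z_m^\rho(\beta\mid h)}{Z_m^\rho(\beta\mid\emptyset)}\le e^\kappa.\tag{10}$$

Concatenating optimal rules gives $z_{m+n}\le e^\kappa z_mz_n$. Conditioning any rule on its first $m$ steps gives $z_{m+n}\ge e^{-\kappa}z_mz_n$. Fekete's lemma, applied to $-\log z_m\pm\kappa$, shows that $\Lambda$ exists and that $|\log z_m+m\Lambda|\le\kappa$. With (10), this proves (3).

Finally, $|\log p_\theta(h')|\le\kappa m$ when $|h'|=m$. So each function $\frac1m\log Z_m^\rho(\cdot\mid\emptyset)$ is $\kappa$-Lipschitz, and hence so is $\Lambda$. ∎

## Appendix B: Proofs of Lemma 2 and Proposition 1

### A. The Excluded Interval

Fix $\beta\in L$, and suppose that $G_a(\beta)<\langle\beta,E\rangle$. Take any $\lambda$ with $\Lambda(\beta)<\lambda<\langle\beta,E\rangle$. Choose $\gamma$ and $m$ such that
$$\max\{\lambda,G_a(\beta)\}<\gamma<\langle\beta,E\rangle,\qquad e^{-m\Lambda(\beta)-2\kappa}\ge2e^{-m\lambda}.$$

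If $\hat a_n\ne\hat a_{n+m}$, then one of the two recommendations is wrong, whatever the instance. By Hölder's inequality and (1), for all large $n$,
$$Z_{n+m}^\beta(\hat a_n\ne\hat a_{n+m})\le\prod_\theta\big(\varepsilon^\pi_n(\theta)+\varepsilon^\pi_{n+m}(\theta)\big)^{\beta_\theta}\le e^{-(n+m)\gamma}.$$

Write $y_n=Z_n^\beta(\hat a_n=a)$. After any record of length $n$, the policy acts as some randomised $m$-step rule. So (3) gives $Z_{n+m}^\beta(\hat a_n=a)\ge2e^{-m\lambda}y_n$. Hence, for all large $n$,
$$y_{n+m}\ge2e^{-m\lambda}y_n-e^{-(n+m)\gamma}.$$
If $y_n\ge e^{-n\gamma}$, the subtracted term is at most $e^{-m\lambda}y_n$. In that case,
$$y_{n+m}\ge e^{-m\lambda}y_n\ge e^{-(n+m)\gamma},$$
so the hypothesis holds again at $n+m$.

Since $G_a(\beta)<\gamma$, there are arbitrarily large $n$ with $y_n\ge e^{-n\gamma}$. Starting from one of them, induction gives $y_{n+jm}\ge e^{-jm\lambda}y_n$ for all $j$. Thus $G_a(\beta)\le\lambda$. Letting $\lambda\downarrow\Lambda(\beta)$ proves Lemma 2. ∎

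### B. Completing the Proof of Proposition 1

Let $\pi$ satisfy (1), and let $N'_a=\{\beta:G_a(\beta)\ge\langle\beta,E\rangle\}$.

The probability $\mathbb P_\theta^\pi(\omega)$ is $p_\theta(h)$ times a factor that does not depend on $\theta$. So on a finite simplex, $-\frac1n\log Z_n^\beta(\hat a_n=a)$ is either identically infinite, or concave and $\kappa$-Lipschitz in $\beta$. The same holds for its limit inferior $G_a$. Hence $N'_a$ is convex, and closed in every finite simplex.

By Lemma 2, $L\cap N'_a=L\cap\{G_a>\Lambda\}$. So $N'_a$ meets any segment in $L$ in a relatively open and closed subset of that segment. Thus $N'_a$ is saturated.

For $\theta\notin\Theta_a$, we have $Z_n^{\delta_\theta}(\hat a_n=a)\le\varepsilon_n^\pi(\theta)$, so $\delta_\theta\in N'_a$. It follows that $N_a\subseteq N'_a$.

Now suppose that $\beta\in\bigcap_aN'_a$. By (3),
$$e^{-n\Lambda(\beta)-2\kappa}\le\sum_aZ_n^\beta(\hat a_n=a)\le e^{-n\langle\beta,E\rangle+o(n)}.$$
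Hence $\beta\notin L$, which proves (H). ∎

## Appendix C: Proof of Lemma 3

Let $\bar x\in O_a$. Then $\bar x$ is the projection of $x$ onto the closed convex cone $O_a$. Therefore $\bar x-x$ is orthogonal to $\bar x$ and lies in the dual cone of $O_a$. Since $N_a$ is a compact convex subset of the simplex, this dual cone consists of the nonnegative multiples of $N_a$. Thus $\beta=(\bar x-x)/\|\bar x-x\|_1$ satisfies
$$\beta\in N_a,\qquad\langle\beta,\bar x\rangle=0.$$

Suppose that $\beta\in L$. For each $\theta$, a short segment from $\beta$ towards $\delta_\theta$ lies in $L$, and hence in $N_a$. Pairing its far endpoint with $\bar x$ gives $\bar x_\theta\ge0$.

So $\bar x$ is a nonnegative vector, and it belongs to *every* $O_b$. Being nearest to $x$ in $O$, it is the projection of $x$ onto every $O_b$. The first paragraph then gives $\beta\in N_b$ for all $b$, contradicting (H). ∎

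The proof did not use the minimality of the hulls. It applies to any saturated sets with no common deficient point.

## Appendix D: Proofs of Propositions 2–4

### A. Finitely Many Instances

Let $n_k$ be the time at which block $k$ starts, and let $d_k$ be the distance from $x$ to $O$ at that time. Put $C=\sqrt{|\Theta|}\,(\kappa+\max E)$, and let $\xi=v-\ell_kE$ be the increment of $x$.

By (6), $\|\xi\|\le C\ell_k$. If $x\notin O$, then (6), (3), and Lemma 3 give
$$\langle\beta,\xi\rangle\ge\ell_k\big(\Lambda(\beta)-\langle\beta,E\rangle\big)-2\kappa\ge-2\kappa.$$
Whether or not $x\in O$, it follows that
$$d_{k+1}^2\le\|x+\xi-\bar x\|^2=d_k^2-2\|\bar x-x\|_1\langle\beta,\xi\rangle+\|\xi\|^2\le d_k^2+4Cd_k+4C^2k.$$
In particular,
$$d_k\le5Ck\quad\Longrightarrow\quad d_{k+1}\le5Ck+3C.\tag{11}$$
Since $d_1=0$, we have $d_k\le5Ck$ on every sample path.

For a history $h$ of length $n_k$ produced by the policy, let $q(h)$ be the product of the block probabilities (5). These numbers sum to $1$, and
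$$x_\theta=\log\frac{q(h)}{p_\theta(h)}-n_kE(\theta).\tag{12}$$
If the recommended arm $a$ is wrong for $\theta$, then $\delta_\theta\in N_a$. So $\bar x_\theta\ge0$, and $x_\theta\ge-d_k$. By (12),
$$p_\theta(h)\le q(h)\,e^{-n_kE(\theta)+5Ck}.$$
Sum over all such $h$. For $n$ in block $k$, we have $k=O(n^{2/3})$ and $n-n_k\le\ell_k$. This proves Proposition 2. ∎

### B. Bounded Delays

Use blocks of length $R$. In each block, select arms $1,\dots,K$ in order and then run $\rho_{\beta,R-K}$. No delay exceeds $R$. The first $K$ selections contribute a factor of at most $1$ to the sum $Z$ of the block, so $Z\le e^{-(R-K)\Lambda(\beta)+2\kappa}$.

Use the increment $\xi_\theta=v_\theta-(R-K)E(\theta)+2\kappa$. Then $\langle\beta,\xi\rangle\ge0$ whenever $x\notin O$, and so $d_k=O(\sqrt k)$. The last step of the previous proof now gives Proposition 3. ∎

### C. Arbitrary Classes

Each set $\{(\theta,E(\theta)):\theta\in\Theta_a\}$ lies in a Euclidean space and is therefore separable. Choose instances $\theta_1,\theta_2,\dots$ that give a dense subset of each of these sets.

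Suppose that every TPM entry of $\theta$ is at most $e^\epsilon$ times the corresponding entry of $\theta_j$. Summing over the hidden paths gives $p_\theta(h)\le e^{\epsilon K|h|}p_{\theta_j}(h)$. By density, it is therefore enough to achieve $E$ at every $\theta_j$.

Let $N_a^j$ be the set of mixtures in $N_a$ supported on $\theta_1,\dots,\theta_j$. Let $O_a^j\subseteq\mathbb R^j$ be the corresponding cones. Lemma 3 applies to them. Let $C_j\ge1$ be the constant $C$ for these $j$ instances, chosen nondecreasing in $j$.

In block $k$, run Hull-BAI with the cones $O_a^{j(k)}$. Here $j(k)$ increases to infinity in unit steps, so slowly that $C_{j(k)}=o(\sqrt k)$.

When a new coordinate is added, give it a large initial value $b$. By cone duality,
$$\operatorname{dist}\big((x,b),O_a^{j+1}\big)=\max\Big\{-\sum_{i\le j}w_ix_i-w_{j+1}b:\ w\in\operatorname{cone}(N_a^{j+1}),\ \|w\|\le1\Big\}.$$
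The maximum is over a compact set on which $w_{j+1}\ge0$. As $b\to\infty$, it decreases to the maximum over the points with $w_{j+1}=0$, which is $\operatorname{dist}(x,O_a^j)$. There are finitely many histories at the time of the addition. So a single $b$ increases the distance by at most $1$ on all of them.

By (11), $d_k\le5C_{j(k)}k=o(n_k)$. For each fixed $\theta_j$, equation (12) holds after its addition, up to an additive term that is bounded over all histories. The earlier summation gives $\varepsilon_n(\theta_j)\le e^{-nE(\theta_j)+o(n)}$. This proves Proposition 4. ∎

## Appendix E: Proofs of Corollaries 1 and 2

### A. Doubly Stochastic Matrices

Let $\Phi$ be the affine map $\beta\mapsto B$, which is onto by Birkhoff's theorem. Take the constant profile $c$, so that $L=\Phi^{-1}(L(c))$.

The map $\Phi$ is closed and has convex fibres, so the preimage of each component of $L(c)$ is connected. If $\Phi(N_a)$ meets such a component, then $N_a$ contains its whole preimage. Since $\Phi(N_a)$ is also compact, convex, and contains $\{B_{a1}=0\}$, we get $\Phi(N_a)\supseteq N_a(c)$.

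Conversely, $\Phi^{-1}(N_a(c))$ is saturated and contains the required point masses, so it contains $N_a$. Thus a component lies in every $N_a(c)$ exactly when its preimage lies in every $N_a$. Theorem 1 now gives Corollary 1. ∎

### B. Two Arms

Here $\mathcal P$ is a segment. If $c\le\max\Lambda$, a maximiser splits it into two saturated intervals whose only common point is not deficient. If $c>\max\Lambda$, then $L=N_1=N_2=\mathcal P$. This proves Corollary 2(a). ∎

### C. One Arm That Differs from the Rest

Index the instances by the best arm. After time $0$, each selection of arm $a$ multiplies the mass of the mixture by $e^{-\psi(\beta_a)}$. Hence $\Lambda(\beta)=\max_a\psi(\beta_a)$.

The function $\psi$ is strictly concave and vanishes at $0$ and $1$. If $c>\max\psi$, then $L=\mathcal P$ and (H) fails. For $0<c\le\max\psi$, write $\{\psi\ge c\}=[s_-,s_+]$. A mixture is deficient exactly when none of its coordinates lies in this interval. Formula (7) amounts to the claim that (H) holds if and only if
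$$Ks_-\le1\qquad\text{or}\qquad(K-1)s_-\le s_+.$$

*Case 1: $Ks_-\le1$.* Apply Remark 1 to $N'_a=\{\beta_a\le s_-\}$. Every point on a bounding hyperplane has a coordinate equal to $s_-$, and so does any common point of these sets.

*Case 2: $Ks_->1$ and $(K-1)s_-\le s_+$.* Take $N'_a=\{\beta_a\le1-s_+\}$. On the bounding hyperplane, the largest of the other coordinates lies in $[s_+/(K-1),s_+]\subseteq[s_-,s_+]$. The sets have no common point, since $1-s_+<1/K$.

*Case 3: both inequalities fail.* Put $r=\min\{s_-,1-s_+\}$. For $b\ne a$, the points $(1-s)\delta_b+s\delta_a$ with $0\le s<r$ are deficient, so $N_a$ absorbs them. By convexity and closedness, $N_a\supseteq\{\beta_a\le r\}$.

The set $J=\{\beta:\max_b\beta_b<s_-\}$ is convex, deficient, and contains the uniform mixture. It meets $\{\beta_a\le r\}$. If $r\ge1/K$, the uniform mixture is a common point. Otherwise $r=1-s_+$, and we can take $\beta_a=r$ and $\beta_b=s_+/(K-1)$ for $b\ne a$. So every $N_a$ absorbs $J$, and (H) fails. ∎

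## Appendix F: Proof of Theorem 2

By comparison and uniqueness, $u$ is nondecreasing in $x$ and satisfies
$$u(x+s\mathbf 1,t)=u(x,t)+s,\qquad u(rx,rt)=r\,u(x,t)\quad(r>0).$$
Let $U_+=\{u\ge0\}$ and $U_-=\{u\le0\}$, as subsets of $\mathbb R^\Theta\times[0,\infty)$.

### A. Normals to the Level Sets

Let $\bar z=(\bar x,\bar t)$ be a point of $U_+$ nearest to $z=(x,t)\notin U_+$, and suppose that $\bar t>0$. Write $\bar z-z=(w,r)$. Continuity gives $u(\bar z)=0$, and monotonicity gives $w\ge0$.

For $z'$ near $\bar z$, the point $z'-u(z')(\mathbf 1,0)$ lies in $U_+$. It is therefore no nearer to $z$ than $\bar z$ is. Expanding the squared distance gives
$$\|w\|_1\,u(z')\le\langle(w,r),z'-\bar z\rangle+O(\|z'-\bar z\|^2).$$
If $w=0$, this would force $r=0$, so $w\ne0$. A quadratic function thus touches $u$ from above at $\bar z$. With $\beta=w/\|w\|_1$, the subsolution property gives
$$r\le\|w\|_1\Lambda(\beta).\tag{13}$$
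For $U_-$, put $z-\bar z=(w,r)$ instead. The same argument gives $w\ge0$, $w\ne0$, and the reverse of (13).

### B. Steering

Divide the budget into $O(n^{2/3})$ blocks, each of length $\ell\le\lceil n^{1/3}\rceil$. Track $z=(x,t)$, where $t$ is the remaining time and
$$x_\theta=x_\theta^0+\log\frac{q(h)}{p_\theta(h)},\qquad x^0=-nE-n\,u(-E,1)\mathbf 1.$$
Here $q(h)$ is the product of the block probabilities (5). Initially $u(z)=0$. A block moves $z$ by $(v,-\ell)$, which has norm $O(\ell)$.

*For the upper bound*, take $\beta$ from the normal to $U_+$, and run $\rho_{\beta,\ell}$. By (3), (6), and (13),
$$\langle(w,r),(v,-\ell)\rangle\ge-2\kappa\|w\|_1.$$

*For the lower bound*, fix any deterministic policy. Take $\beta$ from the normal to $U_-$, and form (5) with the rule that this policy uses in the block. By the first inequality in (3), by (6), and by the reverse of (13),
$$\langle(w,r),(v,-\ell)\rangle\le2\kappa\|w\|_1.$$

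In either case, use any $\beta$ while $z$ lies in the relevant set. The distance $d_k$ to that set satisfies
$$d_{k+1}^2\le d_k^2+O(d_k)+O(\ell^2).$$
Summing over the blocks gives $\max_kd_k=O(n^{2/3})$. If at some block the nearest point has $\bar t=0$, then the remaining time is at most $d_k$. Using any $\beta$ from then on moves $z$ by only $O(n^{2/3})$.

### C. The Final Steps

In the first case, $g(x)\ge-O(n^{2/3})$ at the end of every sample path. Recommend an arm that attains the maximum in $g(x)$. Whenever this arm is wrong for $\theta$,
$$p_\theta(h)\le q(h)\,e^{x_\theta^0+O(n^{2/3})}.$$
Summing over $h$ proves the upper bound.

In the second case, $g(x)\le O(n^{2/3})$ at the end of every sample path. Whichever arm is recommended, it is wrong for some $\theta$ with $x_\theta\le O(n^{2/3})$. Hence
$$1=\sum_hq(h)\le e^{O(n^{2/3})}\sum_\theta e^{-x_\theta^0}\,\varepsilon_n^\pi(\theta).$$
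The constants do not depend on the policy, so averaging extends this inequality to randomised policies. This proves the lower bound. ∎

## Appendix G: Proof of Proposition 5

By (3) and Hölder's inequality, every policy satisfies
$$e^{-n\Lambda(\beta)-2\kappa}\le\sum_aZ_n^\beta(\hat a_n=a)\le\sum_a\prod_{\theta\notin\Theta_a}\varepsilon_n^\pi(\theta)^{\beta_\theta}.$$
Applying this to $\pi_n$ and letting $n\to\infty$ gives (9).

Now assume (9), and let
$$N'_a=\Big\{\beta:\sum_{\theta\in\Theta_a}\beta_\theta E(\theta)\le\tfrac12\langle\beta,E\rangle\Big\}.$$
This half-space contains $\delta_\theta$ for every $\theta\notin\Theta_a$. On $\bigcap_aN'_a$, inequality (9) gives $\Lambda(\beta)\ge\langle\beta,E/2\rangle$.

The bounding hyperplane of each $N'_a$ lies in this intersection: if one class carries exactly half of $\langle\beta,E\rangle$, then no class carries more. Remark 1 and Theorem 1, applied to $E/2$, complete the proof. ∎

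## Appendix H: Proof of Proposition 6

The ratios $\mu_1(i)/\mu_2(i)$ are the cubes of $1/4$, $2$, and $8$. Direct calculation gives
$$\psi(\tfrac13)=\psi(\tfrac23)=c:=\log\tfrac{11}4,\qquad\psi'(\tfrac13)+\psi'(\tfrac23)=\tfrac3{31}\log2>0.$$
By (7), $E^\star=c$. We construct a subsolution of (8) whose value at $(0,1)$ exceeds $c$. Here $\Lambda(\beta)=\max_a\psi(\beta_a)$ and $g(x)=x_{(2)}$, where $x_{(1)}\le x_{(2)}\le x_{(3)}$ are the ordered coordinates.

Choose small positive numbers $\sigma$, $\eta$, and $\delta$, in this order. Put
$$s_1=\tfrac13-\sigma,\quad s_2=\tfrac13+\sigma,\quad\lambda_1=\psi(\tfrac23+\sigma)-\eta,\quad\lambda_2=\psi(\tfrac13+\sigma)-\eta.$$
The derivative inequality lets us ensure that $\lambda_1+\lambda_2>2c$. With $\alpha=(\frac13-2\delta,\frac13+\delta,\frac13+\delta)$, define
$$F_1=\langle\alpha,x\rangle+(c+\delta^2)t,\qquad F_2=\max_{i=1,2}\big\{s_ix_{(1)}+(1-s_i)x_{(2)}+\lambda_it\big\},\qquad F=\min\{F_1,F_2\}.$$
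Clearly $F(\cdot,0)\le g$.

*Step 1: $F_1<F_2$ wherever $x_{(2)}=x_{(3)}$ and $t>0$.* Write $y=x_{(2)}-x_{(1)}$. Average the two terms of $F_2$, with slightly more weight on the first. This gives
$$F_2\ge x_{(2)}-(\tfrac13-\gamma)y+(c+\gamma)t$$
for some $\gamma>0$ that does not depend on $\delta$. At the points in question,
$$F_1\le x_{(2)}-(\tfrac13-2\delta)y+(c+\delta^2)t.$$
The claim follows for small $\delta$.

*Step 2: for $i=1,2$, every permutation $b$ of $(s_i,1-s_i,0)$, and every $\tau\in[0,1]$,*
$$\Lambda\big((1-\tau)\alpha+\tau b\big)\ge(1-\tau)(c+\delta^2)+\tau\lambda_i.\tag{14}$$

Some coordinate of $b$ has $\psi(b_j)=\lambda_i+\eta$. Concavity of $\psi$ bounds the left side of (14) below by $(1-\tau)c+\tau\lambda_i+\tau\eta-O(\delta)$. This proves (14) for $\tau\ge C'\delta/\eta$, with a suitable constant $C'$.

For smaller $\tau$, the displacement of the mixture from the uniform one is
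$$(1-\tau)\,\delta\,(-2,1,1)+\tau\big(b-\tfrac13\mathbf 1\big).$$
The vector $3b-\mathbf 1$ is within $O(\sigma)$ of a permutation of $(0,1,-1)$, and no such permutation is parallel to $(-2,1,1)$. So the displacement has norm comparable to $\delta+\tau$, uniformly in small $\sigma$. Its coordinates sum to zero, so its largest coordinate is also comparable to $\delta+\tau$.

Since $\psi'(\frac13)>0$, for small $\delta$ the left side of (14) is at least $c+c'(\delta+\tau)$, where $c'>0$ does not depend on $\sigma$. The right side is at most $c+\delta^2+\tau\sigma\psi'(\frac13)$. Thus (14) holds once $\sigma\psi'(\frac13)\le c'$ and $\delta\le c'$.

*Step 3: $F$ is a subsolution.* Near a point with $t>0$ and $x_{(2)}=x_{(3)}$, Step 1 gives $F=F_1$, and (14) with $\tau=0$ applies.

Near a point with $x_{(2)}<x_{(3)}$, the function $F_2$ is a maximum of affine functions with gradients $(b,\lambda_i)$, because $s_i<\frac12$. Let $F_3$ be one that is active at the point. A smooth function that touches $F$ from above there also touches $\min\{F_1,F_3\}$ from above. Its gradient therefore lies on the segment from $(\alpha,c+\delta^2)$ to $(b,\lambda_i)$, and (14) applies.

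By Theorem 2, comparison, and Step 1,
$$E^\star_{\rm fix}=u(0,1)\ge F(0,1)=c+\delta^2>E^\star.\qquad∎$$
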